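# Unbounded Switching of Age-Optimal Schedules in Four-User Wireless Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends status updates to several users over unreliable links, one transmission per slot, to minimize their total Age of Synchronization (AoS). Optimal policies are commonly taken to have a switching structure: a user that is served in some state is still served when its own age is raised. We ask how many times this rule can be reversed as one age grows and the others stay fixed. With two users it is never reversed, for any update probabilities and discount factor. With three users it can be. With four users, suitable success probabilities give arbitrarily many reversals. In our examples the sources change in every slot, so they are instances of the unweighted Age of Information problem. They hold for the average-cost Bellman equation and for all discount factors close enough to one. They follow from a limit theorem that reduces a network with one very poor link and several nearly perfect ones to a deterministic collision-avoidance problem.

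## I. Introduction

Caches, replicated databases and monitors are useful while their copies agree with the source. The Age of Synchronization (AoS) [2] is the time for which a copy has been out of date. If the source changes in every slot, it coincides with the Age of Information (AoI). Tang, Wang, Tang and Song [1] posed AoS minimization over unreliable broadcast links as a Markov decision process (MDP). Its AoI case is the model of Kadota et al. [3] with equal weights and one slot per frame.

Algorithms for such MDPs often rely on a *switching structure*, under which one threshold on a user's age decides whether it is served when the other ages are fixed. Hsu, Modiano and Duan [4] proved this structure for AoI with random arrivals and error-free links. For lossy links it is stated for any number of users in [1, Theorem 2] and, for remote estimation, in [5]. Chen et al. [6] point out a gap in the proof in [5]. They prove the property for two sensors, obtain an asymptotic version for more, and give a different scheduling problem in which a threshold property fails.

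Here we ask how many thresholds are needed when the cost is the plain sum of ages and there is one channel with fixed loss probabilities. We know of no earlier work on this number. It turns out that no bound in terms of the number of users exists. The contributions are as follows.

- For the discounted problem with arbitrary update probabilities, we prove the switching structure for two users, and for a user with the best link in any network. The two-user result extends the argument of [6] to AoS. It needs a different proof from the one in [1], because the submodularity asserted in [1, Lemma 3] fails in every two-user network.
- For AoI networks with one very poor link and several nearly perfect ones, we derive a deterministic limit problem. It is fine enough to identify the optimal action in a single slot.
- We construct a three-user AoI network in which the structure fails, and four-user AoI networks in which it fails arbitrarily often along one line of states. Hence [1, Theorem 2] is false for three users.

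Section II gives the model and the main results. Section III proves the positive result, Section IV derives the limit problem, and Section V builds the examples. Section VI concludes.

*Notations:* $e_n$ is a unit vector and $\mathbf 1$ is the all-ones vector. For a state $s$, $|s|$ is the sum of its entries, and $s^{[n]}$ is $s$ with entry $n$ set to $0$. We write $\Delta_nF(s)=F(s+e_n)-F(s)$.

## II. System Overview

### A. Network Model

There are $N$ users, and $s_n\ge0$ is the AoS of user $n$. In each slot the base station pays $|s|$ and transmits to one user $a$. The transmission succeeds with probability $p_a\in(0,1]$, in which case $s_a$ is set to $0$. Then every positive age grows by one, and every zero age $s_n$ becomes $1$ with probability $\lambda_n\in(0,1]$. All these events are independent. This is the model of [1].

### B. Problem Formulation

Let $AF(s)$ be the expectation of $F$ after the aging step, and let $B_aF(s)=(1-p_a)F(s)+p_aF(s^{[a]})$. For a discount factor $\alpha\in(0,1)$, value iteration from zero converges to the optimal cost, which satisfies

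$$V_\alpha(s)=|s|+\alpha\min_aB_aAV_\alpha(s).\tag{1}$$

Each iterate is nondecreasing, so idling never helps and we omit it. An action is *$\alpha$-optimal* at $s$ if it attains the minimum.

**Lemma 1.** *Let all $\lambda_n=1$, let the $p_n\in[1/L,1)$ be distinct, and consider states $s\ge\mathbf 1$. The limits $g=\lim_{\alpha\to1}(1-\alpha)V_\alpha(\mathbf 1)$ and $h(s)=\lim_{\alpha\to1}(V_\alpha(s)-V_\alpha(\mathbf 1))$ exist and are continuous in $p$. With $G_a(s)=p_a[h(s+\mathbf 1)-h(s^{[a]}+\mathbf 1)]$ and $\Gamma=\max_aG_a$,*

$$h(s)+g=|s|+h(s+\mathbf 1)-\Gamma(s).\tag{2}$$

*For a constant $C$ depending only on $N$, we have $0\le g\le CL$ and*

$$\frac1{p_n}\le\Delta_nh\le CL,\qquad \Big|G_a(s)-\sum_m\frac{\min(p_as_a,p_ms_m)}{p_m}\Big|\le Cp_aL^2.\tag{3}$$

The proof is in Appendix A. An action is *average-optimal* at $s$ if it maximizes $G_a(s)$.

**Definition 1.** User $n$ has the *switching structure* if, whenever action $n$ is optimal at $s$, it is optimal at $s+e_n$. It has *$k$ reversals* if there are $2k$ states, differing only in $s_n$ and listed by increasing $s_n$, such that $n$ is the only optimal action at the odd-numbered states and is not optimal at the even-numbered ones.

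### C. Main Results

**Theorem 1.** *Let $\alpha\in(0,1)$ and the $\lambda_n$ be arbitrary.*

*(a) For any $N$, every user with the largest success probability has the switching structure.*

*(b) For $N=2$, both users have it. Moreover, $V_\alpha$ is supermodular and is not submodular.*

**Theorem 2.** *Let all $\lambda_n=1$.*

*(a) There is a three-user network in which a user has a reversal.*

*(b) For every $k$ there is a four-user network in which a user has $k$ reversals.*

*In each network the reversals occur at the same states for average-optimal actions and for $\alpha$-optimal actions, for all $\alpha$ sufficiently close to $1$.*

For fixed $\alpha$, value iteration converges uniformly in $\lambda$ at each state, so $V_\alpha$ is continuous in $\lambda$. For each such $\alpha$, the reversals therefore persist under random updates with all $\lambda_n$ close enough to $1$.

## III. Networks with the Switching Structure

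*Proof of Theorem 1.* Put $F=AV_\alpha$. User $n$ has the switching structure if $\Delta_nB_nF\le\Delta_nB_mF$ for all $m\ne n$. These increments are

$$\Delta_nB_nF(s)=(1-p_n)\Delta_nF(s),\qquad \Delta_nB_mF(s)=(1-p_m)\Delta_nF(s)+p_m\Delta_nF(s^{[m]}).$$

Since $F$ is nondecreasing, the inequality holds when $p_n\ge p_m$. This proves (a).

For (b), label the users so that $p_1\le p_2$. The inequality needed for user 1 is

$$(p_2-p_1)\Delta_1F(s_1,s_2)\le p_2\Delta_1F(s_1,0),\tag{4}$$

a form of the "probabilistic supermodularity" of [6]. Let $\mathcal F$ be the closed convex cone of nondecreasing supermodular functions satisfying (4). It contains $|s|$. We show that value iteration preserves it.

The aging step is a product $A=A_1A_2$. Each $\Delta_nA_nF$ is a nonnegative combination of increments $\Delta_nF$ at the same value of the other age. So $A_1$ preserves all three properties, and $A_2$ preserves the first two. It also preserves (4), because by (4) and supermodularity

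$$(p_2-p_1)\Delta_1A_2F(s)\le p_2\Delta_1F(s_1,0)\le p_2\Delta_1A_2F(s_1,0).$$

Now let $F\in\mathcal F$ and $F'=\min(B_1F,B_2F)$. Then $F'$ is nondecreasing and $\Delta_1B_1F\le\Delta_1F'\le\Delta_1B_2F$. Hence

$$(p_2-p_1)\Delta_1F'(s)\le[(1-p_2)p_2+(p_2-p_1)p_2]\Delta_1F(s_1,0)=p_2(1-p_1)\Delta_1F(s_1,0)\le p_2\Delta_1F'(s_1,0).$$

For supermodularity, let $a$ and $b$ attain the minimum at $s$ and $s+\mathbf 1$, respectively. If $a=b$, use the supermodularity of $B_aF$. Otherwise

$$\Delta_aF'(s)\le\Delta_aB_aF(s)\le\Delta_aB_bF(s)\le\Delta_aB_bF(s+e_b)\le\Delta_aF'(s+e_b).$$

Thus $V_\alpha$ and $AV_\alpha$ belong to $\mathcal F$.

If $V_\alpha$ were also submodular, it would be additively separable. By (1), so would be $\max(f_1(s_1),f_2(s_2))$, where $f_a(s_a)=p_a[AV_\alpha(s)-AV_\alpha(s^{[a]})]$. This is impossible, since $f_a(0)=0<f_a(1)$. ∎

## IV. A Collision-Avoidance Limit

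### A. The Limit Problem

From now on all $\lambda_n=1$, and "optimal" means average-optimal. There is a *slow* user $0$ and there are *fast* users $1,\dots,M$, with

$$p_0=\frac1L,\qquad \frac1{p_n}=1+\frac{d_n}L,\qquad L\to\infty.\tag{5}$$

Fix $c>0$ and put

$$q=1-\frac1L,\quad \tau=\lceil cL\rceil,\quad \beta=e^{-c},\quad \chi=c-1+\beta,\quad \eta=\frac{\chi}{1-\beta}.$$

When $s_0\approx\chi L^2$, the slow user will receive nearly every slot until a transmission to it succeeds. The fast users are served in rounds about $\tau$ slots apart. What remains to be decided is the offset of each fast user within each round.

Given $y_{-1}\in\mathbb Z^M$, a *plan* is a sequence $y_r=(y_{n,r})_n\in\mathbb Z^M$, $r\ge0$, of polynomial growth, such that each $y_r$ has distinct entries and all $y_{n,0}\ge0$. Its *steps* are $\xi_{n,r}=y_{n,r}-y_{n,r-1}$. Its cost is

$$\mathcal J(y)=\sum_{r\ge0}\beta^r\Big[\frac12\sum_{n=1}^M(\xi_{n,r}-\theta_{n,r})^2+\Omega(y_r)\Big],\qquad \theta_{n,r}=w+(d_n+r)\eta,\tag{6}$$

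$$\Omega(y)=\int_0^ce^{-\nu}\min_\sigma\Big\{\omega_\sigma+\sum_{i<j}(y_{\sigma(i)}-y_{\sigma(j)})^++\nu\sum_i(M+1-i)d_{\sigma(i)}\Big\}\,d\nu .\tag{7}$$

Here $\sigma$ ranges over orderings of the fast users, and $w\in\mathbb R$ encodes the age of user $0$. The numbers $\omega_\sigma$ summarize the future after user $0$ is refreshed. We do not compute them. A fixed-point argument lets us choose $d$ as a function of them.

**Theorem 3.** *For each $M$ there is $C_0$ with the following property. Let $c>0$, and let $d(\cdot)$ be a continuous map from $\mathcal W=[-C_0,C_0]^{M!}$ to vectors with distinct positive entries. Then there are $\omega\in\mathcal W$ and a sequence of networks (5) such that, for every $y_{-1}$ and $w$, the cost (6) with $d=d(\omega)$ has a minimizer, and there are states $s^L(w)$ as follows.*

1. *Only entry $0$ of $s^L(w)$ depends on $w$. If $w<w'$, then $s_0^L(w)<s_0^L(w')$ for large $L$.*
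2. *If every minimizer has $\min_ny_{n,0}>0$, then action $0$ is the only optimal action at $s^L(w)$ for large $L$.*
3. *If every minimizer has $\min_ny_{n,0}=0$, then action $0$ is not optimal at $s^L(w)$ for large $L$.*

### B. Reduction to a Deterministic Path

In this section and Appendices B and C, $d$ ranges over a bounded set. Implicit constants may depend on that set, on $M$ and on $c$. Lemma 1 gives

$$s_a\le G_a(s)\le Cp_aLs_a,\qquad G_0(s)=s_0+O(L+s_0/L),\qquad \Gamma(s)=|s|+O(L).\tag{8}$$

For a fast user $n$, equation (2) and $G_n\le\Gamma$ give

$$h(s)\le|s|-g+\frac{d_n}L\Gamma(s)+h(s^{[n]}+\mathbf 1),\tag{9}$$

with equality when $n$ is optimal.

An action sequence determines a *nominal path* $s(t)$, on which every transmission to user $0$ fails and every other one succeeds. A *service* is a transmission to a fast user. Put

$$\|s\|=\sum_{n\ge1}s_n,\qquad \ell(s)=\sum_{1\le m\le n\le M}\min(s_m,s_n)=\min_\sigma\sum_ii\,s_{\sigma(i)}.$$

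Let $s^\sigma$ be the state with $s_0=M+1$ and $s_{\sigma(i)}=M+1-i$, and let $\omega^L_\sigma=h(s^\sigma)-h(s^{\rm id})$.

**Lemma 2.** *There is $C_0$, depending only on $M$, such that $|\omega^L_\sigma|\le C_0$ for large $L$. For a constant $H$ depending on the network, the function $\rho(s)=h(s^{[0]}+\mathbf 1)-\ell(s)-H$ is $O(1+\|s\|/L)$. If $\nu>0$ is fixed and all fast ages are $\nu L+O(1)$, then*

$$\rho(s)=\min_\sigma\Big\{\omega^L_\sigma+\sum_{i<j}(s_{\sigma(j)}-s_{\sigma(i)})^++\nu\sum_i(M+1-i)d_{\sigma(i)}\Big\}+o(1).\tag{10}$$

The proof is in Appendix B.

Let $f(s)=h(s)-L|s|-\ell(s)-K_1$ and $K=LN+M(M+1)/2-g$. Note that $\ell(s+\mathbf 1)=\ell(s)+M(M+1)/2$ and $\ell(s)-\ell(s^{[n]})=\sum_{m\ge1}\min(s_m,s_n)$. With $K_1=H-Lg+(L-1)(K+g)$, relations (2) and (9) become

$$f(s)\le\rho(s)/L+qf(s+\mathbf 1),\qquad f(s)\le b_n(s)+f(s^{[n]}+\mathbf 1),$$

where

$$b_n(s)=s_0+K-Ls_n+I_n(s)+\frac{d_n}L\Gamma(s),\qquad I_n(s)=\sum_{m\ge1}(s_m-s_n)^+.$$

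The two inequalities are equalities when action $0$, respectively $n$, is optimal.

Call an action sequence *sparse* if any $M+1$ consecutive slots contain action $0$. Let $u(t)$ count the uses of action $0$ before slot $t$. Since $f$ grows at most linearly, every sparse sequence satisfies

$$f(s(0))\le P:=\sum_{t:\,a(t)\ne0}q^{u(t)}b_{a(t)}(s(t))+\frac1L\sum_{t:\,a(t)=0}q^{u(t)}\rho(s(t)).\tag{11}$$

Equality holds if the nominal path is *optimal*, meaning that every action on it is optimal.

**Lemma 3.** *Let $1\le\Lambda\le\sqrt L$. Suppose $|s_0-\chi L^2|\le\Lambda L$ and $s_n\le\tau+\Lambda$ for $n\ge1$. Every optimal nominal path from $s$ is sparse. For $0\le r\le\log^2L$, service number $r$ of each fast user occurs at age $\tau+O(\Lambda+r)$. Moreover,*

$$\Gamma(s)=s_0+K+\sum_{m\ge1}\big(s_m-Le^{-(\tau-s_m)/L}\big)+O(\Lambda).\tag{12}$$

The proof is in Appendix C.

### C. Proof of Theorem 3

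By Lemmas 1 and 2, for large $L$ the map sending $\omega$ to the vector $\omega^L$ of the network with parameters $d(\omega)$ is a continuous self-map of $\mathcal W$. Brouwer's theorem gives a fixed point. Take these networks along a sequence on which $\omega^L\to\omega$. Their parameters tend to $d(\omega)$.

Put $\beta_L=q^{\tau-M}$, and define $z$ by

$$w=\frac{z-(3-\beta)/2}{1-\beta}+\frac{c\beta}{(1-\beta)^2}.$$

The state $s^L(w)$ is given by

$$s_n=\tau-y_{n,-1}\quad(n\ge1),\qquad s_0+K=x:=L\tau-L^2(1-\beta_L)+Lz_L,$$

where $z_L=z+O(1/L)$ makes $s_0$ an integer. Property 1 holds, and $s_0=\chi L^2+O(L)$.

Consider sparse sequences in which, for $r\le\log^2L$, service number $r$ of user $n$ is in slot $r\tau+y_{n,r}$, with offsets bounded by a fixed polynomial in $r$. By Lemma 3, optimal paths have this form. Every plan is realized by such a sequence, using action $0$ afterwards. The slots after round $\log^2L$ contribute $o(1)$ to $P$, because their weights are smaller than every power of $1/L$.

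**Cost of one service.** Fix a service $(n,r)$, and write $y=y_{n,r}$, $y^-=y_{n,r-1}$ and $\xi=y-y^-$. Let $\kappa$ be the number of earlier services in round $r$. The weight of this service is $\beta_L^rq^{y-\kappa}$. By (12),

$$\Gamma=x+L[rc+M(c-1)-\chi\kappa]+O(\operatorname{polylog}L).$$

Put $\zeta=z_L+r\tau/L+d_nx/L^2$, which tends to $z+rc+\chi d_n$. Then

$$b_n=-L^2(1-\beta_L)+L(\zeta-\xi)+y+I_n+d_n[rc+M(c-1)-\chi\kappa]+o(1).$$

Multiply by $q^j=1-j/L+j(j-1)/(2L^2)+O(|j|^3/L^3)$, with $j=y-\kappa$. All errors are $o(1)$ uniformly for $r\le\log^2L$.

We discard terms whose sum does not depend on the offsets. These include all functions of $\kappa$ and $r$ alone, since $\kappa$ takes each value $0,\dots,M-1$ once per round. At order $L$ what remains is $y^--\beta_Ly$, which telescopes against the weights $\beta_L^r$. At order one, $\kappa\zeta$ cancels $-\chi d_n\kappa$, and what remains is

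$$\Big[y\xi-\frac{1-\beta}2y^2\Big]+\big[I_n+\kappa(y^--\beta y)\big]-y\Big(\zeta-\frac{3-\beta}2\Big).\tag{13}$$

**Summation.** The first bracket equals $\frac12\xi^2+\frac12(\beta y^2-(y^-)^2)$, and its second part telescopes.

For the second bracket, put $Z_r=\sum_{m<n}\max(y_{m,r},y_{n,r})$. Within round $r$ we have $\sum\kappa y=Z_r$. A pair with $n$ served before $m$ contributes

$$(y_{n,r-1}-y_{m,r-1})^++y_{m,r-1}=\max(y_{n,r-1},y_{m,r-1})$$

to $\sum(I_n+\kappa y^-)$. So this bracket sums to $Z_{r-1}-\beta Z_r$, which also telescopes.

In the last term of (13), write $y_{n,r}=y_{n,-1}+\sum_{i\le r}\xi_{n,i}$ and exchange the sums. The coefficient of $-\beta^r\xi_{n,r}$ is

$$\sum_{i\ge0}\beta^i\Big(z+(r+i)c+\chi d_n-\frac{3-\beta}2\Big)=\theta_{n,r}+r.$$

Between rounds $r$ and $r+1$, at time $r\tau+\nu L$, the fast ages are $\nu L-y_{n,r}$. By Lemma 2 and dominated convergence, the second sum in (11) is $\sum_r\beta^r\Omega(y_r)+o(1)$.

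Finally, subtract $r(r+1)/2$ from all offsets of round $r$. This lowers each step by $r$ and changes neither $\Omega$ nor rounds $-1$ and $0$. Completing the square gives

$$P=\text{const}_L+\mathcal J(y)+o(1),$$

uniformly under the fixed polynomial bound.

**Conclusion.** Any optimal first action extends to an optimal nominal path, whose offsets are $O((1+r)^2)$ for $r\le\log^2L$. Every sequence of such paths has a subsequence converging in each round. By (11) and dominated convergence, the limit minimizes $\mathcal J$. The first action is $0$ exactly when $\min_ny_{n,0}>0$. Properties 2 and 3 follow. ∎

## V. Construction of Reversals

### A. Preliminary Bounds

We now let $c\to0$, so that $\eta\sim c/2$ and $\beta=1-2\eta+O(\eta^2)$. We specify the $\theta_{n,r}$ directly, which determines $w$ and $d$ under the normalization $\min_nd_n=1$. In both examples $\eta\max_nd_n\le6$. All estimates are uniform in $\omega\in\mathcal W$.

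By (7), there is $C_1=C_1(M)$ such that $|\Omega|\le C_1\eta$ and no minimizing $\sigma$ inverts two offsets at distance $C_1$ or more. Call such a gap *wide*. Enlarging a wide gap between consecutive offsets leaves $\Omega$ unchanged. If all gaps are wide, $\Omega$ depends only on the order of the offsets.

The *baseline* step $\bar\xi_{n,r}$ is the integer nearest to $\theta_{n,r}$, with halves rounded up. Let $\bar y$ be the resulting offsets, which may collide. In both examples all $\bar y_{n,0}\ge0$. The *excess* of a step is $\frac12(\xi-\theta)^2-\frac12(\bar\xi-\theta)^2$.

**Lemma 4.** *There is $C_2=C_2(M)$ such that every minimizer has total discounted excess at most $C_2$ and satisfies $|y_{n,r}-\bar y_{n,r}|\le C_2\eta^{-1/2}(1+r\eta)$.*

*Proof.* From $y_{r-1}$, continue with baseline steps, and add to each offset its rank in its round, breaking ties by index. This gives a plan. Under baseline steps each difference of two offsets is monotone, so each pair changes order at most once. The new plan therefore has excess $O(\beta^r)$ from round $r$ on. Since $|\Omega|\le C_1\eta$, the same holds for the minimizer.

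Thus the undiscounted excess in any $\lceil1/\eta\rceil$ consecutive rounds is $O(1)$. A step at distance $i$ from the baseline has excess at least

$$i\,\operatorname{dist}(\theta,\mathbb Z+\tfrac12)+i(i-1)/2.$$

Successive values of $\theta$ differ by $\eta$. So in such a block a user deviates in $O(\eta^{-1/2})$ rounds, by a total of $O(\eta^{-1/2})$. Sum over blocks. ∎

### B. Three Users

Two fast users drift toward each other and must cross. A short step by user 1 in round $0$ takes the present slot and postpones the crossing. As $w$ grows, that postponement becomes worthwhile.

Let $M=2$, and set

$$\delta_0=\ln\tfrac{10}9,\qquad R=\Big\lfloor\frac{\delta_0}{2\eta}\Big\rfloor,\qquad Q=1-\tfrac32\delta_0+\omega_{21}-\omega_{12},\qquad \delta=2\eta(R+1.8Q+0.7).$$

Then $\delta\to\delta_0$ and $\beta^R\to0.9$. Take $y_{-1}=(0,R+1)$ and

$$\theta_{1,r}=\tfrac12+\phi_r,\qquad \theta_{2,r}=\tfrac12+\phi_r-\delta,\qquad \phi_r=(1.8Q+v+r)\eta,$$

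with $v\in\{-0.3,\,0.7\}$. Here $d$ is continuous in $\omega$ and independent of $v$, while $w$ increases with $v$.

While $0\le\phi_r<\delta$, the baseline steps are $(1,0)$. Relative to these, the neighboring choices cost:

| Steps | $(0,0)$ | $(1,1)$ | $(2,0)$ | $(1,-1)$ |
|---|---|---|---|---|
| Extra cost | $\phi_r$ | $\delta-\phi_r$ | $1-\phi_r$ | $1-\delta+\phi_r$ |

**Form of a minimizer.** The baseline gap $\bar y_{2,r}-\bar y_{1,r}$ equals $R-r+O(1)$ for $r\le2R$, and is at most $-\delta r/3$ afterwards. By Lemma 4, a minimizer's gap is wide and has the sign of $R-r$ outside a window $r=R+O(\eta^{-1/2})$. Hence its $\Omega$-sum is within $o(1)$ of a fixed number.

Within the window the gap changes sign without vanishing, so it drops by at least two in some round. This has discounted excess at least $0.9(1-\delta_0/2)-o(1)$. The plan that takes steps $(1,0)$ until round $R$, crosses there, and then follows the baseline attains this value. So all other excess of a minimizer is $o(1)$.

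Up to round $3R/2$, the steps of a minimizer are therefore $(1,0)$ with two exceptions:

- steps $(0,0)$ in some number $m$ of rounds with $\phi_r=o(1)$;
- one crossing step, $(2,0)$ or $(1,-1)$.

The crossing must occur in round $R+m$, so $m=O(\eta^{-1/2})$. The quantity $\beta^r\phi_r$ is strictly increasing while $\phi_r$ is small, and the gap is then wide. So the steps $(0,0)$ occupy rounds $0,\dots,m-1$. After round $3R/2$ baseline steps are optimal, since they keep the gap wide.

**Comparison of the candidates.** The cheaper crossing costs

$$1-\delta/2-|\phi_{R+m}-\delta/2|=1-\delta/2-\eta|m+v-0.7|.$$

The sequence of gaps around the crossing does not depend on $m$. So the $\Omega$-sum is a constant plus $\beta^{R+m}D$, with $D$ independent of $m$. Write $\Omega_{12}$ and $\Omega_{21}$ for the values at wide gaps. By (7),

$$D=\frac{\Omega_{21}-\Omega_{12}}{1-\beta}+O(\eta)=\omega_{21}-\omega_{12}-\delta_0+o(1).$$

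Up to a constant, the cost is thus

$$F(m)=\sum_{r<m}\beta^r\phi_r+\beta^{R+m}\big(Q_\eta-\eta|m+v-0.7|\big),$$

where $Q_\eta\to Q$ does not depend on $m$. Uniformly for $m=O(\eta^{-1/2})$,

$$\frac{F(m+1)-F(m)}\eta=(1-o(1))m+v-0.9\big(|m+v+0.3|-|m+v-0.7|\big)+o(1).$$

For $v=-0.3$, the increments tend to $0.6,\,-0.2,\,0.8,\dots$ and are positive from the third on. Every minimizer has $m=0$, so $y_0=(1,R+1)$.

For $v=0.7$, the first increment tends to $-0.2$. Every minimizer has $m\ge1$, so $y_{1,0}=0$.

Fix a small $c$. Theorem 3 now gives a reversal for user $0$.

### C. Four Users

Here one of users 1 and 2 must take a short step to avoid a collision, and the two choices are equally costly. The tie is broken by the parity of user 3's offset, which alternates as $w$ grows.

Let $M=3$ and fix $k$. We choose a large integer $R$ depending on $k$, and then let $c\to0$. Take $y_{-1}=(0,\,5(R+1),\,10R)$ and

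$$\theta_{1,r}=\tfrac34+(v+r)\eta,\qquad \theta_{2,r}=-\tfrac{17}4+(v+r+\gamma)\eta,\qquad \theta_{3,r}=-\tfrac32+(v+r)\eta .$$

Call the steps $(1,-4,-1)$ *normal*, and call a step that is smaller by one *short*. For the three users, a short step costs more than a normal one by

$$\tfrac14+(v+r)\eta,\qquad \tfrac14+(v+r+\gamma)\eta,\qquad (v+r)\eta .$$

**Candidate plans.** For $0\le m\le R/2$, define $y^{(m)}$ as follows. User 3 takes short steps in rounds $0,\dots,m-1$. In round $0$, user 1 takes a short step if $m$ is even, and user 2 does so if $m$ is odd. All other steps up to round $6R$ are normal, and later steps are baseline.

This is a plan. Users 1 and 2 pass near round $R$ with a gap congruent to $\pm1$ modulo $5$. Users 1 and 3 pass near round $5R-m/2$ with an odd gap. Users 2 and 3 move apart throughout.

As $c\to0$, we have $cd\to(10,0,5.5)$ for bounded $\gamma$. So $\Omega/\eta$ tends to a limit $\hat\Omega$ that is continuous in $\omega$ and independent of $\gamma$. Put $W(m)=\sum_{r\le6R}\hat\Omega(y^{(m)}_r)$.

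Raising $m$ by two advances the second crossing by one round. This replaces one round in the order $(2,1,3)$ by one in the order $(2,3,1)$, both with wide gaps. Therefore

$$W(m)=W(0)+\mu_1m+\mu_2\mathbb 1_{\{m\text{ odd}\}},\tag{14}$$

where $\mu_1,\mu_2$ are continuous in $\omega$. They are bounded independently of $R$ and $k$, since only boundedly many summands differ among $W(0)$, $W(1)$ and $W(2)$. Set

$$\gamma=-\mu_2,\qquad v=\tfrac12-\mu_1-m^*,\qquad m^*\in\{0,\dots,2k-1\}.$$

**Every minimizer agrees with a candidate.** In rounds $r\le1/(8\eta)$, each unit of departure from the step sets $\{1\}$, $\{-4\}$, $\{-2,-1\}$ has excess at least $1/5$. By Lemma 4, these departures have a total bounded independently of $R$. For large $R$, it follows that $y_{3,r}-y_{2,r}$ stays wide, and that from round $6R$ on the order is $(2,3,1)$ with wide gaps. Beyond round $1/(8\eta)$ the same follows from the second bound of Lemma 4, since baseline gaps grow by at least two per round.

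The $\Omega$-sum of a minimizer thus differs from that of $y^{(0)}$ by $O(R\eta)$. So its excess is at most $\frac14+o(1)$. Under normal steps, users 1 and 2 collide in round $R$. Hence exactly one of them, say $i$, takes a short step, in some round $j\le R$. The only other non-normal steps up to round $6R$ are short steps of user 3, in some set $S$ of rounds. After round $6R$, baseline steps are optimal.

Up to a constant, $\mathcal J/\eta$ equals

$$\gamma\mathbb 1_{\{i=2\}}+\frac j2+\sum_{r\in S}(v+r)+\sum_{r\le6R}\hat\Omega(y_r)+o(1).\tag{15}$$

Here we used $\beta^j(\frac14+(v+j)\eta)=\frac14+(v+j/2)\eta+o(\eta)$.

Put $m=|S|$. In all but $O(1+m)$ rounds, $y$ and $y^{(0)}$ have wide gaps and the same order. Comparing their costs gives

$$\frac j2+\sum_{r\in S}(v+r)\le C_3(1+m),$$

with $C_3$ independent of $R$. Since $\sum_{r\in S}r\ge m(m-1)/2$, the numbers $m$ and $j$ and all elements of $S$ are bounded in terms of $k$ alone. Choose $R$ much larger than this bound.

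All short steps then occur while the gaps are wide. Moving them earlier lowers the cost without changing $\Omega$, so $j=0$ and $S=\{0,\dots,m-1\}$. Afterwards $y_{3,r}-y_{1,r}$ falls by two per round, so it must be odd. This forces $i=1$ for even $m$ and $i=2$ for odd $m$. The minimizer therefore agrees with $y^{(m)}$ up to round $6R$.

**Comparison of the candidates.** By (14) and the choice of $\gamma$ and $v$, expression (15) is a constant plus

$$\frac{m(m-1)}2+(v+\mu_1)m+o(1)=\frac12(m-m^*)^2-\frac12(m^*)^2+o(1).$$

For small $c$, every minimizer has $m=m^*$. If $m^*$ is odd, all offsets of round $0$ are positive. If $m^*$ is even, $y_{1,0}=0$. As $m^*$ runs from $2k-1$ down to $0$, $w$ increases and $d$ stays fixed. Theorem 3 gives $k$ reversals for user $0$.

In both examples the reversals are strict inequalities among finitely many values of $h$. By Lemma 1 they also hold for $V_\alpha$ when $\alpha$ is close enough to $1$. This completes the proof of Theorem 2. ∎

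## VI. Conclusions

For the discounted sum of ages, the switching structure is guaranteed with two users and for a user with the best link. It can fail with three users, and with four users no fixed number of thresholds describes the optimal action along a line of states. Policy iteration that copies an action along such a line is therefore not exact in general.

Our networks are obtained by compactness and a fixed-point argument, and their reversals occur at very large ages. We have not shown that these states are recurrent, or that imposing the switching structure raises the average cost. Whether three users already allow arbitrarily many reversals remains open.

## Appendix A: Proof of Lemma 1

Regard a policy $\pi$ as a rule based on past actions and transmission outcomes, so that it can be run from any state. Let $\mathcal T_n$ be the number of slots up to and including the first delivery to user $n$, and let $T_n=\mathbb E\sum_{t<\mathcal T_n}\alpha^t$. The discounted cost satisfies

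$$J(s,\pi)=J(\mathbf 1,\pi)+\sum_n(s_n-1)T_n.\tag{16}$$

Uniformly random scheduling shows that $g_\alpha:=(1-\alpha)V_\alpha(\mathbf 1)\le N^2L$. Since $V_\alpha\ge V_\alpha(\mathbf 1)$,

$$J(\mathbf 1,\pi)-V_\alpha(\mathbf 1)\ge\mathbb E\sum_{t<\mathcal T_n}\alpha^t(t+1-g_\alpha)\ge T_n^2/2-g_\alpha T_n.\tag{17}$$

The last step holds because the weights $\alpha^t\Pr(\mathcal T_n>t)$ lie in $[0,1]$. A policy optimal at $\mathbf 1$ thus has $T_n\le2g_\alpha$, which gives $V_\alpha(s)-V_\alpha(\mathbf 1)\le2g_\alpha|s|$.

For jobs with geometric service times and linear holding costs, serving in decreasing order of cost rate times success probability minimizes the expected discounted holding cost [7]. So serving users to completion in decreasing order of $p_n(s_n-1)$ minimizes the sum in (16). Call the minimum $\ell_\alpha(s)$.

This procedure ends at a time whose second moment is $O(L^2)$. Continuing optimally afterwards gives a policy with $J(\mathbf 1,\pi)-V_\alpha(\mathbf 1)=O(L^2)$. Hence

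$$0\le V_\alpha(s)-V_\alpha(\mathbf 1)-\ell_\alpha(s)\le CL^2.$$

By (16) and (17), a policy optimal at any $s$ therefore has $T_n=O(L)$. Every policy has $T_n\ge1/(1-\alpha+\alpha p_n)$. By (16), $\Delta_nV_\alpha(s)$ lies between the values of $T_n$ for policies optimal at $s+e_n$ and at $s$.

Put $\ell^*(s)=\sum_{m\le n}\min(s_m/p_n,s_n/p_m)$. As $\alpha\to1$, we have $\ell_\alpha(s)\to\ell^*(s-\mathbf 1)$. So every subsequential limit $(g,h)$ satisfies (2), the bounds on $g$ and $\Delta_nh$, and

$$h(\mathbf 1)=0,\qquad h\ge0,\qquad h=\ell^*+O(L^2).\tag{18}$$

The estimate for $G_a$ in (3) follows from (18).

It remains to show that (2) and (18) have only one solution. Convergence and continuity in $p$ then follow by compactness.

By the estimate for $G_a$, a user whose $p_as_a$ exceeds all others by a large constant is the only maximizer. From any state, a long run of losses followed by $N$ deliveries therefore serves the users in decreasing order of $p_n$. This has positive probability and ends in a fixed state $s^*$. Under a maximizing policy, $h\ge0$ has drift $g-|s|$. So the chain visits a finite set infinitely often and reaches $s^*$ almost surely.

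Let $(g',h')$ be another solution. Then $h-h'$ is bounded, and under this policy its drift is at most $g-g'$. Hence $g\ge g'$, and $g=g'$ by symmetry. Optional stopping gives $(h-h')(s)\ge(h-h')(s^*)$. By symmetry again $h-h'$ is constant, so $h=h'$. ∎

## Appendix B: Proof of Lemma 2

Fix an integer $x\ge1$ and let $s_0=x$. Serving the fast users in the order $\sigma$ leads to $s^{\sigma,x}=s^\sigma+(x-1)e_0$. By (9),

$$h(s)\le\sum_ii\,s_{\sigma(i)}+c_x-Mg+h(s^{\sigma,x})+\sum_{i=1}^M\frac{d_{\sigma(i)}}L\Gamma(s(i-1)),\tag{19}$$

where $c_x$ depends only on $x$ and $M$.

For a lower bound, follow an optimal nominal path for $M$ slots. Use equality in (9) at services. At action $0$, use (2) with $\Gamma=G_0\le Cs_0$. The ages paid total at least $\ell(s)$. The final fast ages that are at most $M$ are distinct, so the final state dominates some $s^{\sigma,x}$. Hence

$$h(s)\ge\ell(s)+H_x-C_x,\qquad H_x=\min_\sigma h(s^{\sigma,x})-Mg,\tag{20}$$

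where $C_x$ depends only on $x$ and $M$.

Apply (19) with the ordering that attains $H_x$. Together with (20), this shows that on states with $s_0=x$ and fast ages at most $M$, the oscillation of $h$ is at most

$$C_x'+M\mathcal E.\tag{21}$$

Here $C_x'$ depends only on $x$ and $M$, and $\mathcal E$ bounds the terms $d_n\Gamma/L$ encountered. By (8), $\mathcal E=O(1)$.

Now use (21) at level $x+M$, and (19) with the oldest user first. For each fixed $x$, this gives

$$h(s)=\ell(s)+H_x+O(1+\|s\|/L).\tag{22}$$

With $H=h(s^{\rm id})-Mg+c_1+M(M+1)/2$, the bound on $\rho$ follows.

For bounded $s_0$ we have $G_0=O(1)$, and (22) gives

$$G_n(s)=\sum_{m\ge1}\min(s_m,s_n)+O(1+\|s\|/L),\qquad \Gamma(s)=\|s\|+O(1+\|s\|/L).\tag{23}$$

So in fact $\mathcal E=O(1/L)$ in (21). Thus $|\omega^L_\sigma|\le C_0:=C'_{M+1}+1$ for large $L$.

Finally, start from $s^{[0]}+\mathbf 1$ with fast ages $\nu L+O(1)$. During the first $M$ slots, an unserved fast user has $G_n$ of order $L$. By (8) and (23), every other user has $G_a=O(1)$. So the optimal nominal path serves the fast users in some order, and (19) is an equality for that order. For every order, the $i$th summand at the end of (19) is $d_{\sigma(i)}(M+1-i)\nu+o(1)$. Since

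$$\sum_ii\,s_{\sigma(i)}-\ell(s)=\sum_{i<j}(s_{\sigma(j)}-s_{\sigma(i)})^+,$$

we obtain (10). ∎

## Appendix C: Proof of Lemma 3

If serving $n$ is optimal, (8) gives $s_0\le G_0\le G_n\le CLs_n$. So services occur only at ages of at least $\epsilon L$, for a constant $\epsilon\in(0,c)$, and the path is sparse.

If action $0$ is optimal, (8) gives $\|s\|=O(L+s_0/L)$. By sparsity and the initial condition, $\|s(t)\|=O(L)$ for $t\le L^2$.

Consider a service of $n$ in slot $t=O(L\log^2L)$ at age $X$, and let $X'$ be its age at its next service. Exchange this service with the next action $0$, in slot $t+j$, where $j\le M$. The users $m$ served in between have ages $X_m=\Theta(L)$. After division by $q^{u(t)}$, and up to $O(1)$, the sum $P$ changes as follows.

- The $j$ services each gain a factor $q$. Since $b_m=s_0-LX_m+O(L)$, this contributes $X+\sum_mX_m-js_0(t)/L$.
- For each intermediate $m$, the term $(X_m-X)^+$ in $I_n$ is replaced by $(X-X_m)^+$ in $I_m$. This contributes $X-X_m$.
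- The term $-Ls_n$ changes at this service and at the next one. This contributes $-jL(1-e^{-X'/L})$.

All other changes total $O(1)$. Only $O(1)$ services and $O(L)$ slots are affected, and there $\Gamma=s_0+O(L)$ and $\rho=O(1)$.

By (11), the total change is nonnegative. Exchanging with the preceding action $0$ gives the opposite inequality, so

$$X=s_0(t)/L+L(1-e^{-X'/L})+O(1).$$

If no action $0$ precedes slot $t$, then $t<M$, and we use the upper bound $X\le\tau+\Lambda+M$ instead.

We also have $\tau=\chi L+L(1-e^{-\tau/L})+O(1)$. For service number $r$, it follows that

$$|X-\tau|\le e^{-\epsilon}|X'-\tau|+O(\Lambda+r).$$

Iterating over $\lceil\log^2L\rceil$ further services gives $X=\tau+O(\Lambda+r)$.

For (12), equation (2) gives $\Gamma(s)=|s|+K+f(s+\mathbf 1)-f(s)$. Take an optimal action sequence for either $s$ or $s+\mathbf 1$, and run it from both states. The first service of user $m$ has $u=\tau-s_m+O(\Lambda)$. At that service, the term $-Ls_m$ is lower by $L$ on the path from $s+\mathbf 1$. By (8) and Lemma 2, all other differences in (11) total $O(1)$. The two choices of sequence bound $f(s+\mathbf 1)-f(s)$ from above and below, so

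$$f(s+\mathbf 1)-f(s)=-L\sum_{m\ge1}e^{-(\tau-s_m)/L}+O(\Lambda).$$

This is (12). ∎

## References

[1] H. Tang, J. Wang, Z. Tang, and J. Song, "Scheduling to minimize age of synchronization in wireless broadcast networks with random updates," *IEEE Trans. Wireless Commun.*, 2020; arXiv:1907.07380.

[2] J. Zhong, R. D. Yates, and E. Soljanin, "Two freshness metrics for local cache refresh," in *Proc. IEEE ISIT*, 2018.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[4] Y.-P. Hsu, E. Modiano, and L. Duan, "Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals: The no-buffer case," arXiv:1712.07419.

[5] S. Wu, K. Ding, P. Cheng, and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618.

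[6] J. Chen, W. Liu, D. E. Quevedo, S. R. Khosravirad, Y. Li, and B. Vucetic, "Structure-enhanced DRL for optimal transmission scheduling," arXiv:2212.12704.

[7] C. Buyukkoc, P. Varaiya, and J. Walrand, "The $c\mu$ rule revisited," *Adv. Appl. Probab.*, vol. 17, pp. 237–238, 1985.
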